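# On the iteration bound of a geometrical algorithm for statistical manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the geometrical projection algorithm studied by Akaho, Hino and Murata has an iteration bound that is uniform over problems. Its local stability depends only on the slope of the update function at the origin, but a uniform bound requires a global inequality for that function. For the sigmoidal update with gain $\beta$ and a bound $L$ on the metric, the exact threshold is $\beta L=\log 4$, whereas local stability holds for all $\beta L<4$. Up to the threshold, the error for $K$ basis points decays as $O((\log K)/t)$. Above it, an e-mixture of four discrete distributions can keep the relative error above a fixed constant for arbitrarily many iterations. We also give a bounded update function that retains the rate $O((\log K)/t)$ throughout the range of local stability.

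## 1 Introduction

Fitting a statistical model often amounts to projecting a point of a dually flat manifold onto a flat submanifold [3]. Takano et al. [15] found a way to compute such a projection from divergence values alone. Each mixture weight is multiplied by a function of a defect $\gamma_k$ in the Pythagorean relation, and the weights are then normalized. Akaho, Hino and Murata [2] extended this algorithm to general dually flat manifolds and gave conditions for its local stability. Their typical multiplier, chosen to stabilize the iteration, is the sigmoid $2/(1+e^{-\beta\gamma})$.

A local analysis sees only the slope of the multiplier at zero. Here we ask what the rest of its shape does. In particular, does it cost anything that the sigmoid never exceeds 2?

With an exponential multiplier, the algorithm is the exponentiated gradient method [11]. The theory of relative smoothness then gives an $O((\log K)/t)$ rate for step sizes up to $1/L$ [4, 12]. See [9] for the geometric meaning of this smoothness and [1] for the impossibility of acceleration in general. That theory concerns mirror descent and does not cover the sigmoid. For a linear multiplier, Chok and Vasil [6] obtained a rate under a step size condition that depends on the current iterate. In evolutionary game theory, a nonlinear response to alternating payoffs can eliminate a better mixture of strategies [10, 16]. We borrow this mechanism. In our setting, however, the alternation must be produced by one fixed convex objective.

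Our first contribution is a criterion. Among multipliers that satisfy a descent condition, a uniform iteration bound exists if and only if one scalar inequality holds. If it holds, the rate is $O((\log K)/t)$. If it fails, there is no uniform rate at all, even for $K=4$. For the sigmoid the criterion reads $\beta L\le\log4$.

Our second contribution is a remedy. A multiplier bounded by $B$ can have a uniform bound only if its slope is at most $(\log B)/L$. We give a multiplier that attains this value for every slope below $2/L$, which is twice the range in the mirror descent guarantees above.

## 2 Geometrical algorithm

### 2.1 Projection onto a convex hull

Let $S$ be a dually flat manifold whose affine coordinate $\eta$ ranges over an open convex set. Its potential $\phi$ is smooth with positive definite Hessian, the dual coordinate is $\theta=\partial\phi/\partial\eta$, and the canonical divergence is
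$$D(p,q)=\phi(\eta(p))-\phi(\eta(q))-\theta(q)\cdot(\eta(p)-\eta(q)).$$

A *problem* consists of $S$, basis points $p_1,\dots,p_K\in S$ and a target $q\in S$. Let $W$ be the simplex of probability vectors in $\mathbb R^K$. For $w\in W$, define $q_w$ and $F$ by
$$\eta(q_w)=\sum_k w_k\,\eta(p_k),\qquad F(w)=D(q_w,q).$$
The function $F$ is convex. We fix a minimizer $w^*\in W$ and write $q^*=q_{w^*}$. Some of the optimal weights may be zero.

The Hessian $g_w$ of $F$ is the metric of $S$ pulled back to $W$, and it does not depend on $q$. We measure its size by the finite constant
$$\Lambda=\sup\left\{\frac{g_w(h,h)}{\sum_k h_k^2/w_k}\ :\ w\in W,\ \text{all } w_k>0,\ h\ne0,\ \sum_kh_k=0\right\}.$$
For $K=2$ this is the constant $\sup_w w(1-w)g(w)$ in [2, Corollary 5].

The Pythagorean defects are
$$\gamma_k(w)=D(q_w,q)+D(p_k,q_w)-D(p_k,q).$$
The next lemma collects standard facts. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

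**Lemma 1.** For $v,w\in W$ we have $\sum_kw_k\gamma_k(w)=0$ and
$$F(v)=F(w)-\sum_kv_k\gamma_k(w)+D(q_v,q_w),\tag{1}$$
$$0\le D(q_v,q_w)\le\Lambda\,\mathrm{KL}(v\|w).\tag{2}$$
Moreover $\gamma_k(w^*)\le0$, with equality whenever $w_k^*>0$.

*Proof.* Expanding the divergences gives
$$\gamma_k(w)=(\theta(q_w)-\theta(q))\cdot(\eta(q_w)-\eta(p_k))=\nabla F(w)\cdot(w-e_k),$$
where $e_k$ is the $k$-th vertex of $W$ and $\nabla$ denotes the ordinary gradient. This gives the two identities, and the last assertion is the first order optimality condition.

By the definition of $\Lambda$, the function $\Lambda\sum_kw_k\log w_k-F(w)$ is convex. This gives (2) for positive $v,w$. The general case follows by mixing both vectors with the uniform vector and taking a limit. ∎

### 2.2 The algorithm and uniform convergence

Fix a positive number $L\ge\Lambda$. We measure divergences in units of $L$, and write the algorithm of [2] as follows.

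**Algorithm A($K$).** Start from $w^{(0)}=(1/K,\dots,1/K)$. For $t=0,1,\dots$, set
$$w_k^{(t+1)}=\frac{w_k^{(t)}f(\gamma_k(w^{(t)})/L)}{Z_t},\qquad Z_t=\sum_lw_l^{(t)}f(\gamma_l(w^{(t)})/L).$$

**Assumption 2.** The function $f:\mathbb R\to(0,\infty)$ is strictly increasing, has a locally Lipschitz derivative, and satisfies $f(0)=1$ and $a:=f'(0)>0$.

The learning rate of [2] is $a/L$. The sigmoid with gain $\beta$ corresponds to
$$f(z)=1+\tanh(az),\qquad a=\beta L/2.\tag{3}$$

Define the relative error by $E(w)=(F(w)-F(w^*))/L$, and put $E_t=E(w^{(t)})$. We call $f$ *uniformly convergent* if for all $K$, $R$ and $\epsilon>0$ there is a $T$ with the following property: for every problem with $K$ basis points and every $L\ge\Lambda$, the bound $E_0\le R$ implies $E_T\le\epsilon$. This is a weak requirement, since $T$ may depend on $K$, $R$ and $\epsilon$ in any way.

## 3 Analysis of the convergence rate

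### 3.1 Behavior of $\gamma_k$ under the optimal weights

Convexity shows that the $w^*$-average of $\gamma_k(w)/L$ is at least $E(w)$. We need a stronger statement. It is an entropic case of the Bregman cocoercivity inequality of Dragomir, Even and Hendrikx [7, Lemma 3]. We include a proof because $w^*$ may lie on the boundary.

**Lemma 3.** For every $w\in W$,
$$\sum_kw_k^*\,e^{-\gamma_k(w)/L}\le e^{-E(w)}.$$

*Proof.* Put $z_k=\gamma_k(w)/L$, $A=\sum_kw_k^*e^{-z_k}$ and $v_k=w_k^*e^{-z_k}/A$. Since $v$ has the same support as $w^*$, Lemma 1 applied at $w$ and at $w^*$ gives
$$F(w)-L\sum_kv_kz_k\le F(v)\le F(w^*)+L\,\mathrm{KL}(v\|w^*).$$
Hence $E(w)\le\sum_kv_kz_k+\mathrm{KL}(v\|w^*)=-\log A$. ∎

### 3.2 The condition for a uniform rate

Let $H(y)=y\log y-y+1\ge0$. We consider two conditions on $f$. The *descent condition* is that, for some $\kappa\in(0,1)$,
$$H(f(z))\le(1-\kappa)\,z\,(f(z)-1)\qquad\text{for all }z\in\mathbb R.\tag{D}$$
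The *recovery condition* is
$$\log f(z)\ge a\,(1-e^{-z})\qquad\text{for all }z\in\mathbb R.\tag{R}$$
Condition (D) prevents overshooting. Condition (R) says that a weight can grow fast enough to make up for the speed at which it can shrink.

Under (D) there is a constant $C>0$, depending only on $f$, such that
$$f(z)\log f(z)-az\le C\,z\,(f(z)-1)\qquad\text{for all }z.\tag{4}$$
Indeed, for $|z|\le1$ the left side is $O(z^2)$, while $z(f(z)-1)$ is at least a positive multiple of $z^2$. For $|z|\ge1$ the left side is at most $H(f(z))+|f(z)-1|+a|z|$, and each of these terms is at most a constant times $z(f(z)-1)$.

**Theorem 4.** Suppose that $f$ satisfies (D) and (R). Then, for every problem, $E_t$ is nonincreasing and
$$1-e^{-E_t}\le\frac{\log K+(C/\kappa)E_0}{a\,(t+1)}.$$

*Proof.* Write $w=w^{(t)}$, $z_k=\gamma_k(w)/L$ and $f_k=f(z_k)$. Since $\sum_kw_kz_k=0$,
$$Q_t:=\sum_kw_kz_kf_k=\sum_kw_kz_k(f_k-1)\ge0.$$
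By (D),
$$Z_t\,\mathrm{KL}(w^{(t+1)}\|w)=\sum_kw_kH(f_k)-H(Z_t)\le(1-\kappa)Q_t.$$
Together with (1) and (2), this gives
$$E_t-E_{t+1}\ge\kappa\,Q_t/Z_t.\tag{5}$$
By Jensen's inequality and (4),
$$Z_t\log Z_t\le\sum_kw_k(f_k\log f_k-az_k)\le CQ_t,$$
so $\log Z_t\le(C/\kappa)(E_t-E_{t+1})$. By (R) and Lemma 3,
$$\sum_kw_k^*\log f_k\ge a\,(1-e^{-E_t}).\tag{6}$$
Therefore
$$
\begin{aligned}
\mathrm{KL}(w^*\|w^{(t+1)})-\mathrm{KL}(w^*\|w^{(t)})&=\log Z_t-\sum_kw_k^*\log f_k\\
&\le\frac C\kappa(E_t-E_{t+1})-a(1-e^{-E_t}).
\end{aligned}
$$
We sum over the first $t+1$ steps, and use $\mathrm{KL}(w^*\|w^{(0)})\le\log K$ and the monotonicity in (5). ∎

### 3.3 The sigmoidal function

**Corollary 5.** The sigmoid (3) satisfies (D) if $\beta L<3$. It satisfies (R) if and only if $\beta L\le\log4$, and in that case
$$1-e^{-E_t}\le\frac2{t+1}\left(\frac{\log K}{\beta L}+E_0\right).\tag{7}$$

*Proof.* Put $s=\tanh(az)$. Then
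$$az(f(z)-1)=s\operatorname{artanh}s=\sum_{m\ge1}\frac{s^{2m}}{2m-1}.$$
Pairing consecutive terms of $H(1+s)=\sum_{n\ge2}(-s)^n/(n(n-1))$ gives
$$H(1+s)\le\sum_{m\ge1}\frac{2s^{2m}}{(2m-1)(2m+1)}\le\frac23\,s\operatorname{artanh}s.\tag{8}$$
Thus (D) holds with $\kappa=1-2a/3$ when $a<3/2$. Also $s-\operatorname{artanh}s\le\sum_{m\ge1}s^{2m}/(2m+1)$. Adding this to the first inequality in (8) shows that (4) holds with $C=a$.

Letting $z\to\infty$ in (R) gives $a\le\log2$. For the converse, note that (R) is equivalent to
$$J(z):=e^{-z}-1+z-a^{-1}\log\cosh(az)\ge0.$$
Since $a^{-1}\log\cosh(az)$ is nondecreasing in $a$, it is enough to treat $a=\log2$. Then $J(0)=J(+\infty)=0$, and $J'(z)$ has the sign of
$$2-e^{-z}-e^{(2a-1)z}.$$
This expression is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ as $z\to\infty$. So $J$ decreases on $(-\infty,0]$, then increases, and finally decreases to $0$. Hence $J\ge0$.

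Theorem 4 now gives (7), because $\kappa>1/2$ for $a\le\log2$. ∎

## 4 Special case: discrete distribution

Let $S$ consist of the positive probability vectors on $\{1,\dots,d\}$, and write $p_k=(p_{ki})_i$.

### 4.1 The case of e-projection

For an m-mixture, $q_w=\sum_kw_kp_k$ and $F(w)=\mathrm{KL}(q_w\|q)$. By the Cauchy–Schwarz inequality,
$$g_w(h,h)=\sum_i\frac{(\sum_kh_kp_{ki})^2}{\sum_kw_kp_{ki}}\le\sum_k\frac{h_k^2}{w_k},$$
so we may always take $L=1$. With this choice the mixture structure permits a gain larger than $\log4$.

**Proposition 6.** For an m-mixture with $L=1$ and the sigmoid with $\beta\le2$,
$$1-e^{-E_t}\le\frac1{t+1}\left(\frac{4\log K}\beta+6E_0\right).$$

*Proof.* Fix $w$, and put $E=E(w)$ and $z_i=E+\log(q_i^*/q_w(i))$. We have
$$\gamma_k(w)=F(w)+\sum_ip_{ki}\log\frac{q_i}{q_w(i)}.$$
If $w_k^*>0$, subtracting $\gamma_k(w^*)=0$ gives $\gamma_k(w)=\sum_ip_{ki}z_i$. Furthermore,
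$$\sum_iq_i^*e^{-z_i}=e^{-E},\qquad\sum_iq_i^*z_ie^{-z_i}=e^{-E}\bigl(E-\mathrm{KL}(q_w\|q^*)\bigr)\ge0,$$
where the inequality follows from (1) at $w^*$.

For $a\le1$,
$$\log f(z)\ge a(z-\log\cosh z)\ge\frac a2\,(1-e^{-z}+ze^{-z}).$$
To check the second inequality, note that the difference of its sides vanishes at $0$ and has derivative $ae^{-z}(\operatorname{sech}z-1+z/2)$. This has the sign of $z$, since $|\operatorname{sech}'|\le1/2$.

As $\log f$ is concave,
$$\sum_kw_k^*\log f(\gamma_k(w))\ge\sum_iq_i^*\log f(z_i)\ge\frac a2(1-e^{-E}).$$
We use this in place of (6) in the proof of Theorem 4, with $C=a$ and $\kappa\ge1/3$. ∎

### 4.2 The case of m-projection

For an e-mixture, $q_w(i)\propto\prod_kp_{ki}^{w_k}$ and $F(w)=\mathrm{KL}(q\|q_w)$. Put
$$\Delta=\max_{k,l}\left(\max_i\log\frac{p_{ki}}{p_{li}}-\min_i\log\frac{p_{ki}}{p_{li}}\right),$$
and suppose that $\Delta>0$. The variance estimate used in [2] for $K=2$ extends to all $K$.

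**Proposition 7.** For an e-mixture, (7) holds with $L=\Delta^2/16$ whenever $\beta\le16\log4/\Delta^2$.

*Proof.* The value $g_w(h,h)$ is the variance of $\sum_kh_k\log p_{ki}$ under $q_w$. The vector $h$ is $\|h\|_1/2$ times a difference of two probability vectors, so the range of this random variable has length at most $\|h\|_1\Delta/2$. Its variance is therefore at most $\|h\|_1^2\Delta^2/16$. Since $\|h\|_1^2\le\sum_kh_k^2/w_k$, we obtain $\Lambda\le\Delta^2/16$. ∎

## 5 Necessity of the recovery condition

Our main theorem shows that uniform convergence is impossible without (R). It does not assume (D).

**Theorem 8.** Suppose that $f$ violates (R). Then there are constants $\epsilon,R>0$, depending only on $f$, with the following property. For every $T$ there are a discrete e-mixture problem with $K=4$ and a number $L\ge\Lambda$ such that
$$E_0\le R\qquad\text{and}\qquad E_t\ge\epsilon\quad\text{for all }0\le t\le T.$$
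The four basis points are affinely independent in the e-coordinate, and the target is an e-mixture of them with positive weights.

We prove this in the appendix. The idea is that two of the weights drift slowly and serve as a clock. The clock makes the defects of the other two weights alternate between two patterns. A fixed combination of those two weights would reduce the error under either pattern. Because (R) fails, however, both of them shrink over each period.

Combining Theorems 4 and 8 with Corollary 5 answers our question.

**Corollary 9.** A function that satisfies (D) is uniformly convergent if and only if it satisfies (R). The sigmoid is uniformly convergent if and only if
$$\beta L\le\log4.$$

For example, take the problems of Theorem 8 for any fixed value $\beta L>\log4$. Lowering the gain to $(\log4)/L$ brings the error on these same problems below $\epsilon$ within a number of iterations that does not depend on $T$.

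## 6 Discussion

We comment on two points: (1) the relation of Theorem 8 to stability, and (2) a better choice of the function $f$.

### 6.1 Relation to stability

The delay in Theorem 8 can occur when the algorithm is stable in every usual sense. In those problems $w^*$ is positive, and the linearized update at $w^*$ is $I-(a/L)M$. Here $M$ represents $g_{w^*}$ with respect to the inner product $\sum_kh_kh_k'/w_k^*$, so its eigenvalues lie in $(0,\Lambda]$. The optimum is therefore locally stable for $a<2$, which for the sigmoid means $\beta L<4$.

Under (D) the error is nonincreasing by (5), and a standard argument shows that it tends to zero on each fixed problem. Indeed, $Z_t$ is bounded, so (5) gives $Q_t\to0$. Every limit point $w$ thus satisfies $w_k\gamma_k(w)=0$ for all $k$. It is a fixed point of the update and minimizes $F$ on a face of $W$. By strict convexity of $\phi$, only finitely many points $q_w$ arise in this way. Since $w^{(t+1)}-w^{(t)}\to0$, the points $q_{w^{(t)}}$ and the defects converge, and $Z_t\to1$. A defect with a positive limit would make its weight grow geometrically, which is impossible. Hence $LE_t\le\max_k\gamma_k(w^{(t)})$ tends to zero.

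For $\log4<\beta L<3$, the sigmoid thus converges monotonically on every problem, but at no common rate.

### 6.2 A refinement of the update function

Suppose that $f\le B$. Letting $z\to\infty$ in (R), we see from Theorem 8 that uniform convergence requires
$$a\le\log B.\tag{9}$$
The threshold for the sigmoid is the case $B=2$. A higher ceiling allows a larger learning rate, and (9) is attained for every $a<2$.

**Proposition 10.** For $0<a<2$, the function
$$f(z)=\begin{cases}\exp(az),&z\le0,\\ \exp\bigl(a(1-e^{-z})\bigr),&z\ge0\end{cases}$$
is bounded by $e^a$, satisfies (R), and satisfies (D) with $\kappa=1-a/2$. Hence Theorem 4 applies to it.

*Proof.* Assumption 2 is clear, and (R) follows from $z\ge1-e^{-z}$. With $u=\log f(z)$ we have
$$H(e^u)=(e^u-1)\Bigl(\frac u2+\omega(u)\Bigr),\qquad\omega(u)=\frac u2\coth\frac u2-1\in\Bigl[0,\frac{u^2}{12}\Bigr].$$
If $z<0$, then $e^u-1<0$ and $u/2+\omega(u)\ge az/2$. If $z>0$, then $e^u-1>0$ and
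$$\frac{az}2=-\frac a2\log\Bigl(1-\frac ua\Bigr)\ge\frac u2+\frac{u^2}{4a}\ge\frac u2+\omega(u).$$
In both cases $H(f(z))\le(a/2)\,z\,(f(z)-1)$. ∎

This update needs exactly the same divergence values as the sigmoidal one.

## 7 Concluding remarks

Under the descent condition, the geometrical algorithm either has the rate $O((\log K)/t)$ or has no uniform rate, and condition (R) decides which. Our negative result is a worst-case statement: the constant $\epsilon$ may be small, and the size $d$ of the sample space and the bound $L$ depend on $T$. We have not determined whether three basis points suffice in Theorem 8, or the largest gain for which m-mixtures have a uniform rate.

## Appendix: Proof of Theorem 8

We first prescribe a trajectory and then construct a convex function that generates it, in the spirit of the interpolation method of [8]. Finally we approximate that function by e-mixture problems.

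Put $\ell=\log f$ and
$$\Psi(x)=\ell(-\log(1-x)),\qquad x<1.$$
The function $\Psi$ is strictly increasing, with $\Psi(0)=0$ and $\Psi'(0)=a$. The failure of (R) means that $\Psi(x_0)<ax_0$ for some nonzero $x_0<1$.

### A.1 Alternating patterns

**Lemma 11.** There are a periodic sequence $x^0,x^1,\dots$ in $(-\infty,1)^2$, a vector $v\in(0,\infty)^2$ and constants $\sigma,C_0>0$ such that, for all $t\ge0$ and $k=1,2$,
$$x^t\cdot v\ge1,\qquad\sum_{s=0}^{t-1}\Psi(x_k^s)\le C_0-2\sigma t.\tag{10}$$

*Proof.* We first find $\alpha_1,\alpha_2\in(0,1)$ and $\mu_1,\mu_2>0$ with
$$\mu_1\mu_2<\alpha_1\alpha_2,\qquad\Psi(\alpha_1)\Psi(\alpha_2)<\Psi(-\mu_1)\Psi(-\mu_2).\tag{11}$$

- If $x_0>0$, choose $\lambda>1$ with $\lambda\Psi(x_0)<ax_0$. Set $\alpha_1=x_0$, $\alpha_2=\lambda s^2/x_0$ and $\mu_1=\mu_2=s$.
- If $x_0<0$, choose $\lambda>1$ with $|\Psi(x_0)|>\lambda a|x_0|$. Set $\alpha_1=\alpha_2=s$, $\mu_1=|x_0|$ and $\mu_2=s^2/(\lambda|x_0|)$.

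In either case (11) holds for small $s>0$, because $\Psi(x)\sim ax$ at zero.

By (11), we can choose a positive vector $v$ and positive integers $n_1,n_2$ with
$$\frac{\mu_1}{\alpha_1}<\frac{v_1}{v_2}<\frac{\alpha_2}{\mu_2},\qquad\frac{\Psi(\alpha_2)}{|\Psi(-\mu_1)|}<\frac{n_1}{n_2}<\frac{|\Psi(-\mu_2)|}{\Psi(\alpha_1)}.$$
Let one period consist of $n_1$ copies of $(\alpha_1,-\mu_1)$ and $n_2$ copies of $(-\mu_2,\alpha_2)$. Then $x^t\cdot v>0$, and the sum of $\Psi(x_k^t)$ over a period is negative for both $k$. Rescaling $v$ gives (10). ∎

### A.2 The prescribed trajectory

Fix $\mu>0$ such that $x_k^t\ge-\mu$ for all $t$ and $k$. Fix $\rho\in(0,1)$ with $\rho^3\ge e^{-\sigma}$ and $1-\rho\le a/4$. Put
$$\nu=\log(1+\mu),\qquad\sigma_0=\min_{|z|\le\nu}\bigl[\ell(z-\nu/2)-\ell(z-\nu)\bigr]>0.$$

Let $n$ be a large integer and $\tau=e^{-\sigma_0n/3}$. We index time by $t\ge-n$, and put $x^t=(-\mu,-\mu)$ for $t<0$. Define
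$$\tau_t=\tau\rho^{\max(t,-1)},\qquad y^t=(1-x_1^t,\ 1-x_2^t,\ 1+\tau_t,\ 1-\tau_t).$$
Starting from the uniform vector $w^{-n}$, define
$$w_k^{t+1}\propto w_k^t\,f(\bar g_t-\log y_k^t),\qquad\bar g_t=\sum_{k=1}^4w_k^t\log y_k^t.\tag{12}$$
This is Algorithm A(4) with $L=1$ for any objective whose gradient at $w^t$ is $\log y^t$.

We follow the quantities
$$m_t=w_1^t+w_2^t,\qquad r_t=\frac12\log\frac{w_4^t}{w_3^t},\qquad u_k^t=\frac{w_k^t}{y_k^t},$$
and the clock
$$c_t=u_4^t-u_3^t=\frac{(1-m_t)(\tanh r_t+\tau_t)}{1-\tau_t^2}.\tag{13}$$
Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in $t$.

**Lemma 12.** For large $n$, the sequence $(c_t)_{t\ge-n}$ is increasing and bounded by $1/4$. For $t\ge-1$,
$$m_t=O(\tau_t^3),\qquad c_{t+1}-c_t\ge a\tau_t/2.$$

*Proof.* First consider a step with $t<0$. For large $n$ we have $|\log(1\pm\tau_t)|\le\nu/2$, and hence $|\bar g_t|\le\nu$. The multipliers of $w_1$ and $w_2$ are then at most $e^{-\sigma_0}$ times those of $w_3$ and $w_4$. Thus $m_t$ decreases during these steps, and
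$$w_k^t/w_3^t\le e^{-\sigma_0(t+n)}\qquad(k=1,2,\ \ -n\le t\le0).$$
In particular, $m_{-1}=O(\tau^3)$ and $w_k^0/w_3^0\le\tau^3$. Each of these steps increases $r_t$ by a positive amount of size $O(\tau)$. Since $r_{-n}=0$, we get $0\le r_t=O(n\tau)=o(1)$ for $t\le0$. By (13), $c_{-n}<\dots<c_{-1}$.

Now consider $t\ge0$. The sequence $x^t$ takes finitely many values. By continuity there is a $\zeta>0$, independent of $n$, such that $|\bar g_t|\le\zeta$ and $\tau_t\le\zeta$ imply
$$\ell(\bar g_t-\log y_k^t)-\ell(\bar g_t-\log y_3^t)\le\Psi(x_k^t)+\sigma\qquad(k=1,2).$$
The left side is the increment of $\log(w_k/w_3)$. Take $n$ so large that $\tau\le\zeta$. If $|\bar g_s|\le\zeta$ for $0\le s<t$, then (10) gives
$$m_t\le2\tau^3e^{C_0-\sigma t}\le2e^{C_0}\tau_t^3.$$
Consequently $|\bar g_t|=O(m_t+\tau_t)=O(\tau_t)$, which is at most $\zeta$ for large $n$. By induction, $m_t=O(\tau_t^3)$ and $\bar g_t=O(\tau_t)$ for all $t\ge0$. Both estimates also hold for $t=-1$, by the first paragraph.

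Since $\ell(z)=az+O(z^2)$ near zero, it follows that
$$r_{t+1}-r_t=a\tau_t+O(\tau_t^2)\qquad(t\ge-1).$$
Summing a geometric series gives $\sup_tr_t=o(1)$, and hence $\sup_tc_t=o(1)$. Finally, (13) gives $c_t=\tanh r_t+\tau_t+O(\tau_t^2)$ for $t\ge-1$. Therefore
$$c_{t+1}-c_t=\bigl(a-(1-\rho)+o(1)\bigr)\tau_t\ge a\tau_t/2.\qquad∎$$

### A.3 A convex function that generates the trajectory

For $s\ge-1$, put
$$\bar c_s=\frac{c_s+c_{s+1}}2,\qquad b_s=\sum_{i\ge s}(\tau_i-\tau_{i+1})\,\bar c_i.$$
Define affine functions on $\mathbb R^4$ by
$$G_s(u)=b_s+\sum_{k=1}^4(y_k^s-1)u_k=h_s(u_4-u_3)-x_1^su_1-x_2^su_2,$$
where
$$h_s(c)=b_s-\tau_sc=\sum_{i\ge s}(\tau_i-\tau_{i+1})(\bar c_i-c).\tag{14}$$
For $s<-1$, put $b_s=b_{-1}$ and $G_s=G_{-1}$. This is consistent with $y^s=y^{-1}$.

Let
$$\delta=\frac{\tau}{4\,(1+\mu(v_1+v_2))}.$$
Define $w^\circ\in W$ by $w_1^\circ=\delta v_1$, $w_2^\circ=\delta v_2$ and $w_4^\circ-w_3^\circ=1/2$. Its entries are positive for large $n$.

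**Lemma 13.** For large $n$ and all $s,t\ge-n$,
$$G_t(u^t)\ge\max\{0,G_s(u^t)\},\qquad G_s(w^\circ)\le-\delta.$$

*Proof.* We may assume that $s\ge-1$.

Let $t\le-1$. At $c=c_t$ every summand of (14) is positive, so $h_{-1}(c_t)\ge h_s(c_t)\ge0$. Since $-x_k^{-1}=\mu\ge\max\{0,-x_k^s\}$, the first inequality follows.

Let $t\ge0$. At $c=c_t$ the summands of (14) are negative for $i<t$ and positive for $i\ge t$. By Lemma 12, those with $i=t-1$ and $i=t$ have absolute value at least $a(1-\rho)\tau_t^2/4$. Hence $h_t(c_t)$ exceeds both $0$ and every $h_s(c_t)$ with $s\ne t$ by at least this amount. The terms $x_1^su_1^t+x_2^su_2^t$ are $O(\tau_t^3)$, uniformly in $s$. So the first inequality holds for large $n$.

Since $\bar c_i\le1/4$, we have $h_s(1/2)\le-\tau_s/4$. For $s\ge0$, (10) gives $G_s(w^\circ)\le-\delta\,x^s\cdot v\le-\delta$. For $s=-1$,
$$G_{-1}(w^\circ)\le-\tau/4+\mu\delta(v_1+v_2)=-\delta.\qquad∎$$

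We now fix $n$. From this point, the trajectory and $\delta$ depend only on $f$.

Let $Y$ be the closed convex hull of the points $(y^s,b_s)$ and the point $(\mathbf 1,-\delta)$, where $\mathbf 1=(1,1,1,1)$. It is a compact subset of $(0,\infty)^4\times\mathbb R$. Define the convex function
$$\Phi(w)=\max_{(y,b)\in Y}\Bigl[b+\sum_kw_k\log y_k\Bigr].\tag{15}$$
This is the dual form of a Bregman–Moreau envelope [5]. For positive $w$, the $y$-part of the maximizer is unique, by strict concavity of the logarithm. The subdifferential of a maximum over a compact family of affine functions is the convex hull of the active slopes. Hence $\Phi$ is differentiable on $(0,\infty)^4$, with gradient $\log y$ at the maximizer.

**Lemma 14.** For all $t\ge-n$, we have $\nabla\Phi(w^t)=\log y^t$ and $\Phi(w^t)\ge0$. Moreover, $\nabla\Phi(w^\circ)=0$ and $\Phi(w^\circ)=-\delta$.

*Proof.* For $(y,b)\in Y$, the inequality $\log z\le z-1$ gives
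$$b-b_t+\sum_kw_k^t\log\frac{y_k}{y_k^t}\le b+\sum_k(y_k-1)u_k^t-G_t(u^t).$$
The right side is affine in $(y,b)$. By Lemma 13 it is nonpositive at every point used to generate $Y$, and hence on all of $Y$. Thus $(y^t,b_t)$ attains the maximum in (15) at $w^t$. Using $\log z\ge1-1/z$, we get $\Phi(w^t)\ge G_t(u^t)\ge0$.

In the same way,
$$b+\sum_kw_k^\circ\log y_k\le b+\sum_k(y_k-1)w_k^\circ\le-\delta$$
on $Y$, with equality at $(\mathbf 1,-\delta)$. ∎

So the algorithm applied to $\Phi$ follows (12), and it stays at least $\delta$ above the minimum forever.

### A.4 Approximation by discrete e-mixtures

We use two known results.

- **Prékopa's theorem [13].** Integrating a log-concave function over some of its variables gives a log-concave function of the remaining ones.
- **Convergence of convex functions [14, Theorems 10.8, 25.5 and 25.7].** Suppose that differentiable convex functions on an open convex set converge pointwise to a differentiable convex function. Then the functions and their gradients converge uniformly on compact subsets, and the gradient of the limit is continuous.

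For an integer $N\ge1$ and a compactly supported probability measure $\pi$ on $(0,\infty)^4\times\mathbb R$, define the smooth convex function
$$\Phi_{N,\pi}(w)=\frac1N\log\int\exp\Bigl\{N\Bigl(b+\sum_kw_k\log y_k\Bigr)\Bigr\}\,d\pi(y,b).$$
Let $\pi_0$ be the uniform distribution on $Y$, with respect to Lebesgue measure on its affine hull. Its support is $Y$, so $\Phi_{N,\pi_0}\to\Phi$ pointwise as $N\to\infty$. For positive $w$,
$$\Phi_{N,\pi_0}(w)-\sum_kw_k\log w_k=\frac1N\log\int_Y\exp\Bigl\{N\Bigl(b+\sum_kw_k\log\frac{y_k}{w_k}\Bigr)\Bigr\}\,d\pi_0.$$
The exponent is jointly concave in $(w,y,b)$, and $Y$ is convex. By Prékopa's theorem the left side is concave, that is,
$$\nabla^2\Phi_{N,\pi_0}(w)\preceq\operatorname{diag}(1/w_k).\tag{16}$$

Fix a compact neighborhood of $Y$ in $(0,\infty)^4\times\mathbb R$. For fixed $N$, weak convergence of measures $\pi$ on this neighborhood implies uniform convergence on $[0,1]^4$ of $\Phi_{N,\pi}$ and its first two derivatives. We can therefore choose a finitely supported measure $\pi_N$ such that $\Phi_N:=\Phi_{N,\pi_N}$ is within $1/N$ of $\Phi_{N,\pi_0}$ on $[0,1]^4$, both in value and in the operator norm of the Hessian.

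Denote the atoms of $\pi_N$ by $(\tilde y_i,\tilde b_i)$ and their masses by $\pi_{Ni}>0$, for $i=1,\dots,d$. By adding five atoms of small mass, we may also arrange that the vectors $\log\tilde y_i$ affinely span $\mathbb R^4$. Define four distributions by
$$p_{ki}\propto\pi_{Ni}\,e^{N\tilde b_i}\,\tilde y_{ik}^{\,N},\qquad k=1,\dots,4.$$
The spanning property makes them affinely independent in the e-coordinate. Their e-mixtures are
$$q_w(i)=\pi_{Ni}\exp\Bigl\{N\Bigl(\tilde b_i+\sum_kw_k\log\tilde y_{ik}-\Phi_N(w)\Bigr)\Bigr\},\qquad w\in W.$$

Take the target $q=q_{w^\circ}$. Then $w^*=w^\circ$, and
$$F(w)=\mathrm{KL}(q\|q_w)=N\bigl[\Phi_N(w)-\Phi_N(w^\circ)-\nabla\Phi_N(w^\circ)\cdot(w-w^\circ)\bigr].$$
By (16) and the choice of $\pi_N$, for positive $w\in W$,
$$\nabla^2F(w)\preceq N\operatorname{diag}(1/w_k)+I\preceq(N+1)\operatorname{diag}(1/w_k).$$
We may thus take $L=N+1\ge\Lambda$.

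The functions $\Phi_N$ converge to $\Phi$ on $(0,1)^4$. By the second result above and Lemma 14, $E=F/L$ and its gradient converge to $\Phi+\delta$ and $\nabla\Phi$, uniformly on compact subsets. The update map of Algorithm A(4) therefore converges to the continuous update map for $\Phi$, locally uniformly on the positive part of $W$. By induction on $t$, for each fixed $t\ge0$,
$$w^{(t)}\to w^{t-n},\qquad E_t\to\Phi(w^{t-n})+\delta\ge\delta\qquad(N\to\infty).$$

Set $\epsilon=\delta/2$ and $R=\Phi(w^{-n})+\delta+1$. These constants depend only on $f$. Given $T$, every sufficiently large $N$ yields $E_0\le R$ and $E_t\ge\epsilon$ for all $0\le t\le T$. This proves Theorem 8. ∎
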